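# Extension Theorems for Scaled Relative Graphs

Claude

*Autonomous unpublished manuscript*

### Networks of Kirszbraun extensions are universal

**Abstract.** By Kirszbraun's theorem, an operator whose scaled relative graph (SRG) lies in a disk extends to the whole Hilbert space without leaving that disk. We ask what happens for other shapes: when does every operator with SRG in $S$ extend to one with SRG in $S'$? We answer this for all intersections of disks, provided that $S$ has interior. One can take $S'=S$ only when $S$ is a disk. In general, extension is possible exactly when a linear-algebraic lifting condition holds. In that case a finite linear feedback network of Kirszbraun extensions achieves it, up to an arbitrarily small enlargement of $S'$. As an application, we find the first two asymptotic terms of the loss incurred in extending a strongly monotone and cocoercive operator.

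## 1 Introduction

An operator is often known on only part of its space. It may be defined on a constraint set, or it may be a table of evaluations produced by a worst-case analysis. To iterate it we must extend it, preferably keeping the properties on which a convergence proof relies.

Ryu, Hannah, and Yin [17] encode such properties in the scaled relative graph (SRG), a subset of the complex plane. In this paper, we ask how much of the SRG survives extension. Write
$$S\rightsquigarrow S'$$
if every operator with SRG in $S$, defined on any subset of any real Hilbert space, extends to that whole space with SRG in $S'$. For which regions does $S\rightsquigarrow S'$ hold?

### 1.1 Proving extension theorems with disks

An SRG lies in the disk with real center $c$ and radius $r$ exactly when $A-cI$ is $r$-Lipschitz. This gives the standard recipe:

1. Find a disk $D$ with $S\subseteq D\subseteq S'$.
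2. Apply Kirszbraun's theorem to $D$.

There is a more flexible recipe. Apply Kirszbraun's theorem to several disks containing $S$, and connect the resulting operators by a linear feedback that has no effect where they all agree. We call this a *Kirszbraun network*. A network depends only on $S$ and $S'$, and finitely many matrix inequalities certify it.

Our main result is that this second recipe is complete. Up to an arbitrarily small margin, every true statement $S\rightsquigarrow S'$ has a proof by a network. Every false one is refuted by a finite list of matrices, which we call a *test*.

### 1.2 Prior work and contribution

The theorems of Kirszbraun [8], Valentine [20], and Minty [13] treat a disk or a half-plane. So do their versions for firmly nonexpansive maps [6] and strongly bi-Lipschitz maps [2]. Ryu, Taylor, Bergeling, and Giselsson [18, Section 2.2] showed that extension without loss fails for monotone Lipschitz operators, and noted similar failures for other intersections of classes. The survey [15] records that no interpolation result was known for such intersections. Rubbens and Hendrickx [16] reduce extension without loss to the addition of a single point.

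Our question comes from the *circle number* of [17, Appendix B], the number of disks or half-planes needed to cut out an SRG. Scaling, translation, and inversion preserve this number, so they cannot carry Kirszbraun's theorem to a class with circle number two. That argument excludes one method of proof. It does not determine which extension theorems are true.

The closest precedent we know for a network is in [10], where two Kirszbraun extensions are composed to extend a bi-Lipschitz map into a larger space. Our certificates are instances of the S-procedure, and our completeness theorem is in the spirit of its losslessness results [11]. The matrix functions in our tests are familiar as effective tensors of composite materials [12]. Reversible Markov chains were introduced to extension problems by Ball [3].

Known results are labeled as Facts. Our contributions are the classification of extension without loss (Theorem 1), the characterization of $S\rightsquigarrow S'$ (Theorem 2), and a tight asymptotic extension constant (Theorem 3) that cannot be detected by adding one point (Proposition 1).

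## 2 Preliminaries

We follow [5, 17]. In particular, $\mathcal M_\mu$ and $\mathcal C_\beta$ are the classes of $\mu$-strongly monotone and $\beta$-cocoercive operators, with arbitrary domains, and $J_A=(I+A)^{-1}$. Write $\mathbf 1$ for the all-ones vector and $E[a]=a^TEa$. Matrix norms are spectral norms. We use the minimax theorem in the form of [19], which requires only one of the two convex sets to be compact.

**Regions.** For vectors $x\ne0$ and $u$, let
$$z(x,u)=\frac{\|u\|}{\|x\|}e^{i\angle(u,x)}.$$
The SRG $\mathcal G(A)$ consists of the points $z(x-y,u-v)$ and their conjugates, over $(x,u),(y,v)\in A$ with $x\ne y$. It also contains $\infty$ if $A$ is multi-valued.

A *disk* is a set $D(c,r)=\{z:|z-c|\le r\}$ with $c\in\mathbb R$ and $r\geq0$. A *region* is a nonempty intersection of one or more disks, possibly infinitely many. Regions are compact, convex, and symmetric about the real axis. A nonempty intersection of a region with a closed vertical half-plane is again a region. Thus the bounded SRGs obtained by combining Lipschitz continuity, averagedness, cocoercivity, and strong monotonicity are regions.

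**Gram matrices.** As in the Klein-model picture of [14], it helps to replace an SRG point by the matrix
$$\operatorname{Gram}(x,u)=\begin{bmatrix}\|x\|^2&\langle x,u\rangle\\ \langle x,u\rangle&\|u\|^2\end{bmatrix}.$$
For $D=D(c,r)$, let $Q_D$ be the linear functional with $Q_D(\operatorname{Gram}(x,u))=r^2\|x\|^2-\|u-cx\|^2$. For a region $S$, define the closed convex cone
$$K_S=\{G\succeq0: Q_D(G)\ge0\text{ for all disks }D\supseteq S\}.$$
Then $\operatorname{Gram}(x,u)\in K_S$ if and only if $z(x,u)\in S$ or $x=u=0$. Hence $\mathcal G(A)\subseteq S$ if and only if all differences of points of the graph of $A$ have Gram matrix in $K_S$.

If $S$ has interior, so does $K_S$. We then fix $G_0\succ0$ such that the unit ball around $G_0$ lies in $K_S$. For symmetric $G$,
$$\operatorname{dist}(G,K_S)\le s\quad\Rightarrow\quad G+sG_0\in K_S. \tag{1}$$

**Fact 1** ([8, 20]). *Every disk $D$ satisfies $D\rightsquigarrow D$.*

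## 3 Extension without loss

**Theorem 1.** *A region $S$ satisfies $S\rightsquigarrow S$ if and only if it is a disk. Otherwise, an operator on at most four points of $\mathbb R^3$ is a counterexample.*

In the language of [17], extension without loss characterizes circle number one among regions.

*Proof.* Let $S\cap\mathbb R=[a,b]$. By convexity and symmetry, $a\le\operatorname{Re}z\le b$ on $S$. Every disk containing $a$ and $b$ contains the disk $D$ with diameter $[a,b]$, so $D\subseteq S$.

Suppose $z\in S\setminus D$. Choose $p,q\ge0$ with $p^2+q^2=1$ and $\operatorname{Re}z=ap^2+bq^2$. Since $z\notin D$, there is an $h>0$ with $h^2=(\operatorname{Im}z)^2-(b-a)^2p^2q^2$. Define
$$A(\pm pe_1)=\pm ape_1,\qquad A(\pm qe_2)=\pm bqe_2+he_3.$$
A mixed pair has input difference of norm $1$, output difference of norm $|z|$, and inner product $\operatorname{Re}z$. Therefore $\mathcal G(A)\subseteq\{a,b,z,\bar z\}\subseteq S$.

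If $T$ extends $A$ to $\mathbb R^3$ with $\mathcal G(T)\subseteq S$, then $T-aI$ and $bI-T$ are continuous and monotone. They are thus maximal, and, as used in [18], their level sets are convex. The first gives $T0=0$ and the second gives $T0=he_3$, a contradiction. The converse is Fact 1. ∎

## 4 Networks and tests

In this section, we define the objects that prove and refute extension theorems, and show that one of them is always available.

### 4.1 Kirszbraun networks

A *network over $S$* consists of disks $B_j=D(\gamma_j,\rho_j)\supseteq S$ for $j=1,\dots,n$, a matrix $W\in\mathbb R^{n\times n}$, and a vector $\lambda\in\mathbb R^n$ with
$$W\mathbf 1=0,\qquad\lambda^T\mathbf 1=1.$$
Given $A$ on $\mathcal H$ with $\mathcal G(A)\subseteq S$, let $T_j\colon\mathcal H\to\mathcal H$ be any extension of $A$ with SRG in $B_j$. For $x\in\mathcal H$, the network solves for $d\in\mathcal H^n$ and returns $Tx$:
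$$d_j=T_j\big(x+(Wd)_j\big)-\gamma_j(Wd)_j,\qquad Tx=\sum_j\lambda_jd_j. \tag{2}$$
The network is *certified for* $D(c,r)$ if, for some $\tau_1,\dots,\tau_n>0$, the quadratic form
$$r^2\xi^2-(\lambda^Td-c\xi)^2+\sum_j\tau_j\Big[(d_j-\gamma_j\xi)^2-\rho_j^2\big(\xi+(Wd)_j\big)^2\Big] \tag{3}$$
in $(\xi,d)\in\mathbb R^{1+n}$ is positive definite. Different disks may use different weights $\tau$.

**Lemma 1.** *If a network is certified for $D$, then (2) defines an extension $T\colon\mathcal H\to\mathcal H$ of $A$ with $\mathcal G(T)\subseteq D$.*

*Proof.* Homogeneous quadratic inequalities between scalars pass to Hilbert space vectors by summing over coordinates. The first equation of (2) reads $d_j=\gamma_jx+R_j(x+(Wd)_j)$, where $R_j=T_j-\gamma_jI$ is $\rho_j$-Lipschitz. Setting $\xi=0$ in (3) shows that its right-hand side is a contraction in $d$ for the norm $(\sum_j\tau_j\|d_j\|^2)^{1/2}$. So the solution exists and is unique. For $x\in\operatorname{dom}A$ it is $d_j=Ax$, and $Tx=Ax$.

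Now evaluate (3) on the difference of the solutions for inputs $x$ and $y$. Each bracket is nonpositive, so $\|Tx-Ty-c(x-y)\|\le r\|x-y\|$. ∎

### 4.2 Linear tests

A *test* is a list $E=(E_1,\dots,E_m)$ of positive semidefinite matrices of size $2+k$, for any $m\ge1$ and $k\geq0$. We regard $e_1$ as an input, $e_2$ as an output, and $V=\{0\}^2\times\mathbb R^k$ as a space of hidden directions.

For $t\in(0,\infty)^m$, let $E(t)=\sum_it_iE_i$, and define the $2\times2$ matrix $F_E(t)$ by
$$F_E(t)[\xi]=\min_{v\in V}E(t)[\xi_1e_1+\xi_2e_2+v].$$
This Schur complement is the Gram matrix of $(e_1,e_2)$ modulo $V$.

- The test is *admissible for $S$* if $F_E(t)\in K_S$ for all $t\in(0,\infty)^m$.
- The test *lifts to $S'$* if there is a $v\in V$ such that, for every $i$, the Gram matrix of $(e_1,e_2+v)$ with respect to $E_i$ lies in $K_{S'}$.

For example, when $m=2$, the matrices $F_E(t)$ trace a curve in the SRG plane, and admissibility says that this curve stays in $S$. Lifting asks for a single correction $v$ of the output that works for both inner products.

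### 4.3 The extension theorem

**Theorem 2.** *Let $S$ and $S'$ be regions, and assume $S$ has nonempty interior. The following are equivalent.*

*(a) $S\rightsquigarrow S'$.*

*(b) Every test that is admissible for $S$ lifts to $S'$.*

*(c) For every finite family of disks containing $S'$ in their interiors, some network over $S$ is certified for all of them.*

*If these conditions fail, there is a counterexample to (a) with finite domain in a Euclidean space.*

The assumption on $S$ excludes only points and vertical segments. The implication (a)⇒(c) is the completeness statement: however an extension theorem was obtained, Fact 1 and linear algebra recover it.

Let $\Delta$ be the probability simplex in $\mathbb R^m$. For $\eta>0$, we will use the blended test
$$E_i^\eta=E_i+\eta E(\mathbf 1)+\eta\operatorname{diag}(G_0,0),$$
which satisfies
$$F_{E^\eta}(t)=F_E(t+\eta\mathbf 1)+\eta G_0\qquad(t\in\Delta). \tag{4}$$

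*Proof of (c)⇒(a).* We may assume $\operatorname{dom}A\neq\emptyset$. Lemma 1 gives an extension for each finite family of disks as in (c). Once the family includes a fixed disk, these extensions are uniformly Lipschitz and agree on $\operatorname{dom}A$, so they are pointwise bounded. By Tychonoff's theorem, they have a cluster point $T$ for pointwise weak convergence as the family increases. Disk inequalities are preserved by weak limits. Hence $T$ extends $A$ and $\mathcal G(T)\subseteq S'$. ∎

*Proof of (b)⇒(c).* Let the disks be $D(c_i,r_i)$ for $i=1,\dots,m$. Choose $r_i'<r_i$ with $S'\subseteq D(c_i,r_i')$. For tests with $m$ matrices, define
$$\Phi(E)=\max_{v\in V}\sum_i\Big(r_i^2E_i[e_1]-E_i[e_2+v-c_ie_1]\Big),\qquad N(E)=\sum_iE_i[e_1]+F_E(\mathbf 1)_{22}.$$
Then $|\Phi(E)|\le CN(E)$ and $\operatorname{tr}F_E(\mathbf 1)\le N(E)$. In this proof, $C$ denotes constants independent of the test and of $\eta$.

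*Step 1: a stable form of (b).* We claim that for sufficiently small $\eta>0$,
$$N(E)=1\ \text{ and }\ \operatorname{dist}(F_E(t),K_S)\le\eta\text{ on }\Delta+\eta\mathbf 1\quad\Rightarrow\quad\Phi(E)\ge\eta. \tag{5}$$
By (1), (4), and homogeneity, $E^\eta$ is admissible. It therefore lifts, and there is a $v\in V$ with
$$E_i[e_2+v-c_ie_1]\le (r_i')^2E_i[e_1]+C\eta\qquad\text{for all }i.$$
Put $s=\sum_iE_i[e_1]$. Then $\Phi(E)\ge s\min_i(r_i^2-(r_i')^2)-C\eta$. Also
$$1=N(E)\le s+\sum_iE_i[e_2+v]\le C(s+\eta).$$
So $s$ is bounded away from zero, and (5) follows. Fix such an $\eta$.

*Step 2: choosing the nodes.* Let $\mathcal K$ be the closure, in the uniform topology, of the set of pairs $(\Phi(E),F_E|_{\Delta+\eta\mathbf 1})$ with $N(E)=1$ and $k$ arbitrary.

This set is convex. Given two tests, form a convex combination of their quadratic forms, sharing the first two variables and keeping the hidden variables separate. Then $\Phi$, $F$, and $N$ combine linearly. The set is also compact by Arzelà–Ascoli, since $F_E(t')\preceq\max_i(t_i'/t_i)F_E(t)$.

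By (5), each $(\Phi,F)\in\mathcal K$ satisfies either $\Phi>0$, or $Q_B(F(t))<0$ for some $t$ and some disk $B\supseteq S$. By compactness, finitely many pairs $(t^j,B_j)$ suffice, and we take at least one. The compact convex set
$$\big\{\big(\Phi,-Q_{B_1}(F(t^1)),\dots,-Q_{B_n}(F(t^n))\big):(\Phi,F)\in\mathcal K\big\}$$
is thus disjoint from the nonpositive orthant. Separate the two strictly, and perturb the separating weights so that all are positive. Divide by the first weight and absorb the others into the $t^j$. We obtain
$$\Phi(E)>\sum_jQ_{B_j}(F_E(t^j))\qquad\text{whenever }N(E)>0. \tag{6}$$

*Step 3: choosing the wiring.* Write $B_j=D(\gamma_j,\rho_j)$. Let $M_i(W,\lambda)$ be the matrix of (3) for $D(c_i,r_i)$ with weights $\tau_j=t^j_i$. The function
$$\Lambda(W,\lambda;Y)=\sum_i\operatorname{tr}\big(Y_iM_i(W,\lambda)\big)$$
is concave in $(W,\lambda)$. It is linear in $Y$, which ranges over the compact convex set $Y_i\succeq0$, $\sum_i\operatorname{tr}Y_i=1$. By the minimax theorem, it suffices to show $\sup_{W,\lambda}\Lambda>0$ for each such $Y$. This will give one $(W,\lambda)$ with all $M_i\succ0$.

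Let $f_0,\dots,f_n$ be the standard basis of $\mathbb R^{1+n}$. View $Y$ as a test with $e_1=f_0$, $e_2=f_1$, and $V=\operatorname{span}\{f_j-f_1:j\geq2\}$. The vector $\sum_j\lambda_jf_j$ ranges over $e_2+V$, and the vectors $\sum_lW_{jl}f_l$ range independently over $V$. Hence
$$\sup_{W,\lambda}\Lambda=\Phi(Y)+\sum_j\Big(Y(t^j)[f_j-\gamma_je_1]-\rho_j^2F_Y(t^j)_{11}\Big).$$
Since $f_j\in e_2+V$ for $j\geq1$, this is at least $\Phi(Y)-\sum_jQ_{B_j}(F_Y(t^j))$. If $N(Y)>0$, it is positive by (6). If $N(Y)=0$, then $\Phi(Y)=0$, $F_Y=0$, and $Y_ie_1=0$ for all $i$. The supremum then equals $\sum_jY(t^j)[f_j]$, which is positive because $Y\ne0$. ∎

*Proof outline of (a)⇒(b).* The complete argument is in Appendix A. We embed a finite graph with $m$ types of edges so that an edge of type $i$ has Gram matrix about $E_i$. The first two coordinates define an operator, while the hidden coordinates fluctuate quickly.

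Along a long path that uses the types with frequencies $t$, the hidden coordinates relax, and the visible displacement has Gram matrix nearly proportional to $F_E(t)\in K_S$. However, an SRG constrains all pairs, including those joined by irregular paths. Averaging over many relaxation speeds handles every path at once. We then evaluate an extension of the operator near the data, and its correlation with the hidden coordinates gives $v$.

## 5 Extension analysis: strongly monotone and cocoercive operators

Let $0<\mu<1/\beta<\infty$. Define $\theta^\star$ as the supremum of those $\theta\in(0,1]$ for which every operator in $\mathcal M_\mu\cap\mathcal C_\beta$ has an everywhere-defined extension in $\mathcal M_{\theta\mu}\cap\mathcal C_{\theta\beta}$.

The largest disk in the target region has diameter $[\theta\mu,1/(\theta\beta)]$. Requiring it to contain the corners of the source region shows that the single-disk recipe yields
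$$\theta=\frac1{1+\sqrt{1-\mu\beta}}=\frac12+O(\mu\beta).$$
Its leading term is correct, but its correction term is not optimal.

**Theorem 3.** *As $\mu\beta\to0$,*
$$\theta^\star=\frac12+\frac{(\mu\beta)^{1/4}}{\sqrt8}+O\big((\mu\beta)^{3/8}\big).$$

We prove the two bounds in the next two subsections. Multiplying the operator by $\sqrt{\beta/\mu}$, we assume $\mu=\beta=\varepsilon$. The source cone is then cut out of the positive semidefinite cone by
$$Q_1(G)=G_{12}-\varepsilon G_{11}\geq0,\qquad Q_2(G)=G_{12}-\varepsilon G_{22}\geq0.$$

### 5.1 Constructing the extension

Two nodes suffice, and it is convenient to connect them through resolvents. Let $A_1\in\mathcal M_\varepsilon$ be a maximal monotone extension of $A$, and let $A_2\in\mathcal C_\varepsilon$ be an everywhere-defined extension. For $0<\eta<1$, put $a=(1+\eta)/2$ and $b=(1-\eta)/2$, and define
$$T=(I-aJ_{A_1}-bJ_{A_2})(bJ_{A_1}+aJ_{A_2})^{-1}.$$
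With $\eta=0$, this would be the resolvent average [4]. The gain comes from exchanging the weights between the two factors.

Since $A_2$ is monotone and Lipschitz, $J_{A_2}$ is strongly monotone. So $bJ_{A_1}+aJ_{A_2}$ is Lipschitz and strongly monotone, hence bijective. Both resolvents send $x+Ax$ to $x$, so $T$ extends $A$.

For a point $p$, the pairs $(J_{A_j}p,\,p-J_{A_j}p)$ lie on the graphs of the $A_j$. Let $(x_j,u_j)$ denote their differences between two values of $p$, and let $y=x_1-x_2=u_2-u_1$. The corresponding difference $(x,u)$ on the graph of $T$ satisfies
$$x_1=x+ay,\quad u_1=u-by,\quad x_2=x-by,\quad u_2=u+ay.$$
Expanding gives
$$a\langle x_1,u_1\rangle+b\langle x_2,u_2\rangle=\langle x,u\rangle+\eta\langle u_2,y\rangle-a^2\|y\|^2.$$
With $\kappa=a^2-\eta^2/(4\varepsilon b)$, it follows that
$$\langle x,u\rangle\ge\varepsilon a\|x_1\|^2+\varepsilon b\|u_2\|^2-\eta\langle u_2,y\rangle+a^2\|y\|^2\ge\varepsilon a\|x_1\|^2+\kappa\|y\|^2.$$
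If $\kappa>0$, Cauchy–Schwarz applied to $x=x_1-ay$ gives
$$\langle x,u\rangle\ge\theta\varepsilon\|x\|^2,\qquad\theta=\frac{a}{1+\varepsilon a^3/\kappa}.$$
The exchanges $x\leftrightarrow u$, $x_1\leftrightarrow u_2$, $x_2\leftrightarrow u_1$ preserve all the relations used, so also $\langle x,u\rangle\ge\theta\varepsilon\|u\|^2$.

Take $\eta^2=(1-\varepsilon^{1/4})\varepsilon/2$. For small $\varepsilon$,
$$\kappa=\frac{(1+\eta)^2(1-\eta)-1+\varepsilon^{1/4}}{4(1-\eta)}\ge\frac{\varepsilon^{1/4}}4.$$
Therefore $\theta^\star\ge\frac12+\sqrt{\varepsilon/8}-O(\varepsilon^{3/4})$.

### 5.2 Tightness

One hidden variable suffices for the matching bound. Set
$$\eta=\sqrt{\varepsilon/2},\qquad q=4\eta(1+\varepsilon),\qquad g=(1+\varepsilon)(1+\eta)^2+\varepsilon^{3/2},$$
$$G_1=\begin{bmatrix}q/\varepsilon&g\\ g&\varepsilon g^2/q\end{bmatrix},\qquad G_2=\begin{bmatrix}\varepsilon g^2/q&g\\ g&q/\varepsilon\end{bmatrix}.$$
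With $\ell=(1,-1)$, define the test
$$E_1[(\xi,\phi)]=G_1[\xi]+(\phi+\ell^T\xi)^2,\qquad E_2[(\xi,\phi)]=G_2[\xi]+(\phi-\ell^T\xi)^2.$$
Minimizing over $\phi$ gives
$$F_E(t)=t_1G_1+t_2G_2+\frac{4t_1t_2}{t_1+t_2}\ell\ell^T.$$
For small $\varepsilon$ we have $\varepsilon^2g^2/q\le\varepsilon^{3/2}$. Hence
$$Q_1(G_1)\ge(1+\varepsilon)(1-\eta)^2,\qquad Q_1(G_2)\ge(1+\varepsilon)(1+\eta)^2,\qquad Q_1(\ell\ell^T)=-(1+\varepsilon).$$
By Cauchy–Schwarz, $(t_1(1-\eta)^2+t_2(1+\eta)^2)(1/t_1+1/t_2)\ge4$, so $Q_1(F_E(t))\ge0$. The same holds for $Q_2$ by symmetry, and the test is admissible.

If extension is possible with factor $\theta$, Theorem 2 provides a lift $v=(0,0,\phi)$. Strong monotonicity with respect to $E_1$ and cocoercivity with respect to $E_2$ read
$$g-1+\phi\ge\theta(q+\varepsilon),\qquad g-1-\phi\ge\theta\big(q+\varepsilon(1+\phi)^2\big).$$
Use the first inequality if $\phi\le0$ and the second otherwise. In both cases,
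$$\theta\le\frac{g-1}{q+\varepsilon}=\frac{2+3\eta}{4+2\eta}+O(\varepsilon)=\frac12+\sqrt{\varepsilon/8}+O(\varepsilon).$$
This completes the proof of Theorem 3. ∎

### 5.3 Insufficiency of one-point extension

Without loss, one can extend an operator by adding points one at a time. The next result shows that, once loss is allowed, one-point obstructions do not even detect the leading constant $1/2$.

**Proposition 1.** *Let $0<\varepsilon\le3/4$ and $\nu=2\varepsilon/3$. If $A\in\mathcal M_\varepsilon\cap\mathcal C_\varepsilon$ has finite domain and $x\in\mathcal H$, then $A\cup\{(x,u)\}\in\mathcal M_\nu\cap\mathcal C_\nu$ for some $u$.*

*Proof.* Define $Q_i'$ like $Q_i$, with $\nu$ in place of $\varepsilon$. We apply these functionals to pairs of vectors through their Gram matrices. The constraints on $u$ are concave. By the minimax theorem, it suffices to consider distributions $P_1,P_2$ on the graph of $A$ and weights $\tau_1,\tau_2\geq0$ with sum $1$, and to find $u$ in a fixed ball with
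$$\sum_i\tau_i\,\mathbb E_{w\sim P_i}\,Q_i'(w-(x,u))\ge0. \tag{7}$$
Let $w_i$ be the mean of $P_i$, and let $G_i=\mathbb E_{P_i}\operatorname{Gram}(w-w_i)$. Averaging over independent pairs shows that $G_1$, $G_2$, and $G_1+G_2+\operatorname{Gram}(w_1-w_2)$ lie in the source cone.

The function $w\mapsto\sum_i\tau_iQ_i'(w_i-w)$ has a unique stationary point $(x^*,u^*)$, bounded independently of the distributions and weights. For $2\times2$ matrices, $X(X+Y)^{-1}Y=(X\det Y+Y\det X)/\det(X+Y)$. So the stationary value is
$$\sigma(\tau_2Q_1'+\tau_1Q_2')(w_1-w_2),\qquad\sigma=\frac{\tau_1\tau_2}{1-4\nu^2\tau_1\tau_2}.$$
Choose $u=u^*+x-x^*$. The value at $(x,u)$ exceeds the stationary value by $(1-\nu)\|x-x^*\|^2$.

Let $R=\sigma(\tau_2Q_1+\tau_1Q_2)$, which is nonnegative on the source cone. Since $Q_i'\ge Q_i$, the left side of (7) is at least
$$R(w_1-w_2)+\sum_i\tau_iQ_i'(G_i)\ge\sum_i(\tau_iQ_i'-R)(G_i).$$
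Finally, $\nu\le1/2$ gives $\sigma\le\min\{1/3,\tau_1,\tau_2\}$. On the source cone we therefore have $\tau_1Q_1'\ge\tau_1((1-\sigma)Q_1+\sigma Q_2)\ge R$, and likewise $\tau_2Q_2'\ge R$. ∎

## 6 Conclusion

We characterized how an SRG must grow when an operator is extended to the whole space. Only disks need not grow. Every other extension theorem between regions, for a source with interior, follows from Kirszbraun's theorem by linear feedback and a limit.

Our proofs give no useful bound on the size of a network or test, and the counterexamples built from tests have very large dimension. Finding such bounds, and characterizing extension in a fixed dimension, remain open.

## Appendix A Deferred proofs

We prove (a)⇒(b) of Theorem 2. We use (a) only for operators with finite domain in Euclidean spaces, which also proves the last assertion of the theorem.

Let $E$ be admissible, and write $K=K_S$. Delete the hidden directions that are null for every $E_i$. The blended test $E^\eta$ is then positive definite, and it is admissible by (4). If each $E^\eta$ has a lift $v_\eta$, then $\sum_iE_i[e_2+v_\eta]$ stays bounded as $\eta\to0$. So $v_\eta$ is bounded, and any cluster point lifts $E$.

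After rescaling, we may therefore assume
$$\kappa I\preceq E_i\preceq I$$
for some $\kappa>0$. By continuity, $F_E(t)\in K$ on all of $\Delta$. Constants denoted by $C$ or $O(\cdot)$ may depend on $E$, $S$, and $S'$.

### A.1 Relaxation along an arbitrary word

For $\delta\in[0,1]$ and $h\in(0,1]$, let
$$Z=\operatorname{diag}(\delta I_2,hI_k),\qquad P_i=I-ZE_i.$$
Given a word $w=i_1\cdots i_n$ in $\{1,\dots,m\}$ and $\xi\in\mathbb R^2$, set $a_0=(\xi,0)$ and $a_l=P_{i_l}a_{l-1}$. Define the symmetric $2\times2$ matrix $\Psi_{\delta,h}(w)$ by
$$\Psi_{\delta,h}(w)[\xi]=\sum_{l=1}^na_0^TE_{i_l}a_{l-1}. \tag{8}$$
It is continuous in $\delta$. For $\delta>0$, the sum telescopes to $a_0^TZ^{-1}(a_0-a_n)$.

Let $\|\xi\|=1$ and write $a_l=(\xi_l,\phi_l)$. If $\delta>0$, each $P_i$ is a self-adjoint contraction for the inner product given by $Z^{-1}$, so $\|\xi_l\|\le1$. If $\delta=0$, then $\xi_l=\xi$. In both cases $\|\phi_l\|\le(1-h\kappa)\|\phi_{l-1}\|+h$, so $\|\phi_l\|\le1/\kappa$. Consequently,
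$$\|\Psi_{\delta,h}(w)\|\le Cn,\qquad\|\Psi_{\delta,h}(w)\|\le2/\delta\quad(\delta>0). \tag{9}$$

**Lemma 2.** *For each $\varepsilon>0$, there are $p$, $M\geq1$, and $h_1,\dots,h_p\in(0,1]$ with the following property. For every $\delta_0\in(0,1]$, there are $\delta_1,\dots,\delta_p\in(0,\delta_0]$ such that every word $w$, of any length $n$, satisfies*
$$\operatorname{dist}\Big(\frac1p\sum_{j=1}^p\Psi_{\delta_j,h_j}(w),\,K\Big)\le\varepsilon n+M.$$

*Proof.* Let $p\geq2$, $N_j=p^{2j}$, and $h_j=p^{1-2j}$. First take $\delta=0$ and assume that $N_p$ divides $n$. For $j=0,\dots,p$, partition $w$ into consecutive blocks of length $N_j$. Let $t_l^j\in\Delta$ be the vector of letter frequencies in the block containing position $l$.

Fix $j\ge1$, a unit vector $\xi$, and a block $B$ of length $N_j$ with frequency vector $t$. Run the recursion with $h=h_j$. Let $a^*=(\xi,\phi^*)$ minimize $E(t)$ over $a_0+V$. Then $\|a^*\|\le C$ and $E(t)a^*=(F_E(t)\xi,0)$. We make three replacements in the part of (8) indexed by $B$.

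1. Replace $a_0$ by $a^*$. The change is $h_j^{-1}\sum_{l\in B}(\phi^*)^T(\phi_{l-1}-\phi_l)$, which telescopes to $O(1/h_j)=O(N_j/p)$.
2. Replace $E_{i_l}$ by $E(t_l^{j-1})$. On each sub-block of length $N_{j-1}$, the vector $a_{l-1}$ varies by $O(h_jN_{j-1})=O(1/p)$. So the total change is $O(N_j/p)$.
3. Replace $E(t_l^{j-1})$ by $E(t)$. The change is $O(\sum_{l\in B}\|t_l^{j-1}-t_l^j\|)$.

Each resulting term is $(a^*)^TE(t)a_{l-1}=F_E(t)[\xi]$. Summing over the blocks, and using $\sum_lF_E(t_l^j)\in K$, we get
$$\operatorname{dist}(\Psi_{0,h_j}(w),K)\le\frac{Cn}p+C\sum_l\|t_l^{j-1}-t_l^j\|.$$
The partitions are nested, so the sequences $(t_l^{j-1}-t_l^j)_l$ are orthogonal for different $j$. Thus $\sum_{j,l}\|t_l^{j-1}-t_l^j\|^2\le n$. We apply Cauchy–Schwarz, and handle general $n$ by discarding fewer than $N_p$ final letters. This gives
$$\frac1p\sum_j\operatorname{dist}(\Psi_{0,h_j}(w),K)\le\frac{Cn}{\sqrt p}+CN_p. \tag{10}$$

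Now set $n_0=0$ and choose $\delta_j$ and $n_j$ inductively. Take $\delta_j\in(0,\delta_0]$ so small that $\|\Psi_{\delta_j,h_j}-\Psi_{0,h_j}\|\le1$ on all words of length at most $n_{j-1}$. Then take $n_j>\max\{n_{j-1},2p/\delta_j\}$.

Consider a word of length $n$. For indices $j$ with $n\le n_{j-1}$, use (10). For indices with $n\ge n_j$, (9) gives $\|\Psi_{\delta_j,h_j}(w)\|\le n/p$. At most one index remains, and its matrix has norm at most $Cn$. Since the distance to $K$ is convex and $0\in K$, the distance in the statement is at most $Cn/\sqrt p+CN_p+1$. Take $p$ large. ∎

### A.2 A finite model

**Fact 2** (Lubotzky and Shalom [9]). *Every unitary representation of a finitely generated free group is weakly contained in the direct sum of its unitary representations with finite image.*

We use the following standard consequence. Given an orthogonal representation $\pi$ and finitely many vectors $b_l$, any finite collection of the numbers $\langle\pi(g)b_l,b_{l'}\rangle$ can be approximated arbitrarily well using vectors in an orthogonal representation with finite image on a Euclidean space. To see this, complexify, split into cyclic summands, and approximate each $b_l$ by a finite combination of translates of cyclic vectors. Apply Fact 2 to these cyclic vectors, take real parts, and restrict to the span of the finite orbits.

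Let $\mathbb F$ be the free group with $q$ generators of each type $i=1,\dots,m$. A *letter* is a generator or its inverse, and $|g|$ is word length. Given an orthogonal representation $\pi$ on $\mathcal H_0$ and a linear map $\Xi\colon\mathbb R^{2+k}\to\mathcal H_0$, define
$$U(g)=\tfrac12\Xi^*(\pi(g)-I)^*(\pi(g)-I)\Xi,\qquad L_i=I-\frac1{2q}\sum_{s\text{ a letter of type }i}\pi(s).$$
Write $U_0(g)$ for the upper-left $2\times2$ block of $U(g)$.

**Lemma 3.** *For each $\varepsilon>0$, there is an $M\geq1$ with the following property. For every $\delta\in(0,1]$, there are $q$, a representation $\pi$ of $\mathbb F$ with finite image on a Euclidean space $\mathcal H_0$, and linear maps $\Xi,\Theta\colon\mathbb R^{2+k}\to\mathcal H_0$ such that:*

*(i) $\operatorname{dist}(U_0(g),K)\le\varepsilon|g|+M$ for all $g\in\mathbb F$;*

*(ii) $\|U(s)-E_i\|\le\delta$ for every letter $s$ of type $i$;*

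*(iii) $\|L_i\Xi-\Theta E_i\|\le\delta$ for every $i$;*

*(iv) $\|\Theta e_1\|\le\delta$ and $\|\Theta e_2\|\le\delta$.*

*Proof.* Apply Lemma 2 with $\delta_0=\delta^2/4$. For each $j$, use the matrices $Z$ and $P_i$ with parameters $(\delta_j,h_j)$ to define a centered Gaussian Markov chain on the Cayley tree of $\mathbb F$, as follows. At the identity, $X_1$ has covariance $Z^{-1}$. Moving away from the identity along a letter $s$ of type $i$, set
$$X_{gs}=P_i^TX_g+\text{independent noise of covariance }Z^{-1}-P_i^TZ^{-1}P_i.$$
Every $X_g$ has covariance $Z^{-1}$. Since $P_i^TZ^{-1}=Z^{-1}P_i$, we have
$$\mathbb E\,X_gX_{g'}^T=Z^{-1}P_{i_1}\cdots P_{i_n},$$
where $i_1,\dots,i_n$ are the types in the reduced word $g^{-1}g'$. (Such kernels are studied in [7].)

Left translation therefore defines an orthogonal representation $\pi_j$ on the closed span in $L^2$ of the variables $a^TX_g$. Let $\Xi_ja=a^TX_1$ and $\Theta_j=\Xi_jZ$. For this representation, $U(s)=E_i$ for letters of type $i$, and $U_0(g)=\Psi_{\delta_j,h_j}(i_1\cdots i_n)$ when $g$ has types $i_1,\dots,i_n$. Also $\|\Theta_je_1\|^2=\|\Theta_je_2\|^2=\delta_j$. Finally, $L_i\Xi_ja-\Theta_jE_ia$ is an average of $2q$ independent noise terms, so its squared norm is at most $a^TZ^{-1}a/(2q)$.

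Take the direct sum over $j$, scaling $\Xi_j$ and $\Theta_j$ by $p^{-1/2}$. For large $q$, this gives (i), and gives (ii)–(iv) with $\delta/2$ in place of $\delta$.

It remains to make the image finite. Choose $R\geq2$ with $\varepsilon R>2\|\Xi\|^2$. Use Fact 2 to approximate the matrix coefficients of the columns of $\Xi$ and $\Theta$ on words of length at most $R$. A close enough approximation preserves (ii)–(iv) and the inequality $\varepsilon R>2\|\Xi\|^2$. It also preserves (i) for $|g|\le R$, with $M+1$ in place of $M$. For $|g|>R$, (i) follows from $\|U_0(g)\|\le2\|\Xi\|^2$. ∎

### A.3 From an extension to a lift

Fix $\varepsilon\in(0,1)$, and apply Lemma 3 with $\delta=\varepsilon/\sqrt M$.

*The operator.* We use the mod-2 cover of a finite graph, whose Hilbert space geometry was exploited in [1]. Consider the Cayley multigraph of the finite group $\pi(\mathbb F)$, with one edge for each group element and generator. A word $g$ spells a path from the identity. Let $\chi_g$ be the indicator vector of the edges that this path traverses an odd number of times, and let
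$$\Omega=\{(\pi(g),\chi_g):g\in\mathbb F\}.$$
This set is finite. Right multiplication by a letter permutes $\Omega$ and changes exactly one coordinate of $\chi$.

Given $(\gamma,\chi),(\gamma',\chi')\in\Omega$, the edges on which $\chi$ and $\chi'$ differ contain a path from $\gamma$ to $\gamma'$. Hence
$$\gamma^{-1}\gamma'=\pi(g)\quad\text{for some }g\text{ with }|g|\le\|\chi-\chi'\|^2. \tag{11}$$
Choose $b_1,b_2\in\mathbb R^2$ with Gram matrix $G_0$. For $\omega=(\gamma,\chi)\in\Omega$ and $l=1,2$, define
$$Y_l(\omega)=\gamma\Xi e_l\ \oplus\ \sqrt{2\varepsilon}\,\chi\otimes b_l\ \oplus\ 0,$$
$$\widehat Y_l(\omega)=\gamma\Xi e_l\ \oplus\ \sqrt{2\varepsilon}\,\chi\otimes b_l\ \oplus\ \sqrt M\,e_\omega\otimes b_l,$$
where $e_\omega$ is the standard basis vector of $\mathbb R^\Omega$. For $\omega\ne\omega'$, and $g$ as in (11),
$$\tfrac12\operatorname{Gram}\big(\widehat Y_1(\omega)-\widehat Y_1(\omega'),\,\widehat Y_2(\omega)-\widehat Y_2(\omega')\big)=U_0(g)+\big(\varepsilon\|\chi-\chi'\|^2+M\big)G_0.$$
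This lies in $K$ by (i), (11), and (1). So the finite operator $\widehat Y_1(\omega)\mapsto\widehat Y_2(\omega)$ has SRG in $S$.

By (a), it has an extension $T$ with SRG in $S'$. Put
$$y(\omega)=TY_1(\omega),\qquad f=y-Y_2.$$
Since $T$ is $C$-Lipschitz and $\|Y_l-\widehat Y_l\|\le C\sqrt M$, we have $\|f(\omega)\|\le C\sqrt M$ for all $\omega$.

*The lift.* For vector-valued functions on $\Omega$, define the positive semidefinite bilinear forms
$$\mathcal E_i(f,f')=\tfrac12\mathbb E\big\langle f(\omega s)-f(\omega),\,f'(\omega s)-f'(\omega)\big\rangle=\mathbb E\big\langle f(\omega),\,f'(\omega)-f'(\omega s)\big\rangle.$$
Here $\omega$ is uniform in $\Omega$, and $s$ is a uniform letter of type $i$. Abbreviate $\mathcal E_i(f,f)$ by $\mathcal E_i(f)$.

For $a\in\mathbb R^{2+k}$, let $H_a(\omega)=\gamma\Xi a\oplus0\oplus0$. By (ii),
$$\mathcal E_i(H_a)\le E_i[a]+\varepsilon\|a\|^2,\qquad\mathcal E_i(Y_1)\le E_i[e_1]+C\varepsilon,\qquad\mathcal E_i(Y_l,H_a)=e_l^TE_ia+O(\varepsilon\|a\|).$$
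Let $f_0$ be the $\mathcal H_0$-component of $f$, and set
$$\bar f=\mathbb E\,\gamma^{-1}f_0(\omega),\qquad v=\Theta^*\bar f.$$
Note that $v$ does not depend on $i$. Since $\|\bar f\|\delta\le C\varepsilon$, property (iv) shows that the first two coordinates of $v$ are $O(\varepsilon)$. Property (iii) gives
$$\mathcal E_i(f,H_a)=\langle\bar f,L_i\Xi a\rangle=v^TE_ia+O(\varepsilon\|a\|).$$

Let $D(c,r)\supseteq S'$ be any disk, and allow constants to depend on it. Since $T-cI$ is $r$-Lipschitz, $\mathcal E_i(y-cY_1)\le r^2\mathcal E_i(Y_1)$. With $a=e_2+v-ce_1$, Cauchy–Schwarz yields
$$E_i[a]=\mathcal E_i(y-cY_1,H_a)+O(\varepsilon\|a\|)\le r\sqrt{E_i[e_1]+C\varepsilon}\,\sqrt{E_i[a]+\varepsilon\|a\|^2}+O(\varepsilon\|a\|).$$
Because $E_i\succeq\kappa I$, this implies
$$\sqrt{E_i[e_2+v-ce_1]}\le r\sqrt{E_i[e_1]}+O(\varepsilon). \tag{12}$$

Applying (12) to one fixed disk shows that $v$ stays bounded as $\varepsilon\to0$. Any cluster point lies in $V$ and satisfies (12) without the error term, for every $i$ and every disk containing $S'$. It therefore lifts $E$ to $S'$. ∎
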